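# Opening and Closing Arguments in Dynamic Non-Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sender can run an experiment at each of $n$ steps, at which steps does he need to provide information? We answer this question for a receiver who applies Grether's $\alpha$–$\beta$ rule at every step. If $\alpha\ge1$, the first and last steps implement every feasible outcome. If $\alpha<1$, no step can be spared: for each step there is an environment, with many states, in which silence at that step alone costs the sender almost his entire value. With $m$ states and $n\ge2$, the number of actions that an optimal strategy must induce is, in the worst case, exactly $m$ if $\alpha=1$, $m^2$ if $\alpha>1$, and $m^n$ if $\alpha<1$.

## 1 Introduction

A receiver who misweights her prior responds to the date of a signal as well as to its content. Under the $\alpha$–$\beta$ rule of Grether (1980), each update raises the current belief to the power $\alpha$. Early evidence therefore counts for more than late evidence under base-rate overweighting ($\alpha>1$), and for less under base-rate neglect ($\alpha<1$). A sender with $n$ steps has $n$ instruments of different strengths.

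Kobayashi (2025) shows that, under regularity conditions, a second step never changes the sender's value exactly when the updating rule is divisible. For Grether's rule this means $\alpha=1$. For the other values of $\alpha$, backward induction leads to $n$ nested concavifications, and Kobayashi notes that longer horizons are often intractable. We ask how much of this complexity is needed. Holding the horizon fixed, which steps can the sender leave uninformative without loss?

We begin with the judge-prosecutor example, where the sender uses only the step that the receiver weights most (Proposition 1). This suggests that the two biases are mirror images. In general environments they are not.

Our main result (Theorem 1) states that, for $n\ge3$, the first and last steps suffice in every environment if and only if $\alpha\ge1$. In that case, whatever the sender achieves with $n$ experiments can be reproduced exactly, state by state, with an opening and a closing experiment. The problem is then solved by two concavifications at every horizon (Corollary 1).

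Under base-rate neglect, however slight, this reduction can fail completely. For any given step there is an environment with state-independent sender payoffs in $[0,1]$ in which that step alone yields $1$, while all other steps together yield almost $0$ (Theorem 2). These environments have many states. On any fixed state space, and allowing state-dependent payoffs, there is an environment in which every optimal strategy is informative after every history that occurs. This follows from an exact count of the actions that the sender may need to induce (Theorem 3).

*Related Literature.* We build on the persuasion model of Kamenica and Gentzkow (2011), its non-Bayesian version in de Clippel and Zhang (2022), and the dynamic model of Kobayashi (2025). Kobayashi (2025) and Yang and Yang (2026) show, under different assumptions, that timing is irrelevant exactly for the divisible rules of Cripps (2018). Azrieli and Das (2025) construct gains from sequential persuasion in standard environments when the receiver's beliefs stay interior. These papers compare one experiment with several. We take a non-divisible rule as given and determine which of the several are needed. The recency effect of repeated base-rate neglect is studied by Benjamin, Bodoh-Creed, and Rabin (2019).

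Our proofs borrow ideas from other fields. Mixing over positive stable variables underlies the nested logit model (Cardell, 1997; Galichon, 2022), and tilting such variables by a power of their sum appears in Pitman and Yor (1997). Stable laws also give the classical embeddings of $\ell^r$ into $L^p$ (Bretagnolle, Dacunha-Castelle, and Krivine, 1966), and the order of the exponents is known to matter for embeddings into $L^p(L^q)$ (Raynaud, 1985). The proof of Theorem 2 separates large and small coordinates in the spirit of Rosenthal (1970).

## 2 Framework

### 2.1 Environment

A **persuasion environment** $(\Theta,p,A,u,v)$ consists of a finite state space $\Theta$ with $m:=|\Theta|\ge2$, a full-support common prior $p$, a compact metrizable action set $A$, and continuous utilities $u,v:A\times\Theta\to\mathbb R$ for the receiver and the sender. At belief $x$ the receiver plays a fixed best response $\hat a(x)$. Write $\hat v(r,x):=\sum_\theta r(\theta)v(\hat a(x),\theta)$.

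In a **reporting environment**, $A=\Delta(\Theta)$ and $u(a,\theta)=-\|a-\delta_\theta\|^2$, so that $\hat a(x)=x$. As in Kobayashi (2025), such environments supply our counterexamples.

### 2.2 Dynamic persuasion

An experiment $\sigma$ has a finite set of signals, and each signal $s$ has a likelihood vector $\sigma(s)=(\sigma_\theta(s))_{\theta\in\Theta}$. These vectors are nonnegative and sum to $\mathbf 1$. Products and powers of vectors are coordinatewise, and $[y]:=y/\sum_\theta y(\theta)$.

Fix $\alpha,\beta>0$. After signal $s$, the receiver moves from belief $x$ to $[x^\alpha\sigma(s)^\beta]$. She acts after $n$ updates. The sender is Bayesian, and his **strategy** assigns an experiment to each history of fewer than $n$ signals.

Let $\ell_1,\dots,\ell_n$ be the likelihood vectors along a terminal history $h$. Its probability in state $\theta$ is $P_\theta(h)=\prod_k\ell_k(\theta)$. If this is positive in some state, the final belief is

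$$x(h)=\Big[\,p^{\alpha^n}\prod_{k=1}^n\ell_k^{\beta_k}\Big],\qquad \beta_k:=\beta\alpha^{n-k}.\tag{1}$$

We call $\beta_k$ the **weight** of step $k$. The **outcome** of a strategy is $\pi=(\pi_\theta)_{\theta\in\Theta}$, where $\pi_\theta$ is the distribution of the final belief in state $\theta$. Its support is the union of the supports of the $\pi_\theta$. The sender's payoff is $\sum_\theta p(\theta)\int v(\hat a(x),\theta)\,d\pi_\theta(x)$.

**Definition 1.** A strategy is **silent** at step $k$ if, after every history, its step-$k$ experiment has the same signal distribution in all states.

The receiver still updates at a silent step. For $J\subseteq\{1,\dots,n\}$, let $\mathcal O^n_J$ be the set of outcomes of strategies that are silent outside $J$, and let $V^n_J$ be the supremum of the sender's payoff over this set. We omit $J$ when it contains every step.

## 3 Motivating Example: The Judge and the Prosecutor with $n$ Steps

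Let $\Theta=A=\{0,1\}$, and identify the prior with its mass $p<1/2$ on state $1$. The judge convicts ($a=1$) when her belief in state $1$ is at least $1/2$, and $v(a,\theta)=a$. Let $\beta^*:=\max_k\beta_k$. The following extends the two-step calculation of Kobayashi (2025).

**Proposition 1.** *In this environment,*

$$V^n=p+(1-p)\Big(\frac p{1-p}\Big)^{\alpha^n/\beta^*}.$$

*This value is attained using only step $1$ if $\alpha\ge1$, and using only step $n$ if $\alpha<1$.*

The prosecutor wants to move the judge as far as possible per unit of evidence, so he picks the largest weight. Other senders also value small weights. A lightly weighted signal moves the receiver little, yet it can say much about the state and guide the choice of later experiments. It is therefore not apparent, for either bias, that any step is redundant.

## 4 Characterization Results

**Theorem 1.** *Fix $n\ge3$ and $\alpha,\beta>0$. The following are equivalent:*

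1. *$\alpha\ge1$.*
2. *$\mathcal O^n=\mathcal O^n_{\{1,n\}}$ for every $\Theta$ and $p$.*
3. *$V^n=V^n_{\{1,n\}}$ in every persuasion environment.*
4. *For some $c>0$, $V^n_{\{1,n\}}\ge cV^n$ in every environment with state-independent sender payoffs in $[0,1]$.*

*Proof Sketch.* The main step in $1\Rightarrow2$ is to split one experiment into two.

**Lemma 1.** *Let $\gamma_1>\gamma_2>\gamma_3>0$, and let $\sigma$ be an experiment with signal set $S$. There are an experiment $\sigma'$ with a finite signal set $T$, experiments $(\sigma''_t)_{t\in T}$ with signal set $S$, and constants $c_{t,s}>0$ such that, for all $t$ and $s$,*

$$\sum_{t'\in T}\sigma'(t')\,\sigma''_{t'}(s)=\sigma(s)\qquad\text{and}\qquad\sigma'(t)^{\gamma_1}\sigma''_t(s)^{\gamma_3}=c_{t,s}\,\sigma(s)^{\gamma_2}.$$

The first identity preserves the true distribution of $s$. The second preserves its effect on the receiver. When $\alpha>1$, the weights decrease, so an intermediate experiment can be split into parts that carry the weights of its two neighbors. Consecutive experiments of equal weight can then be merged, which is the divisibility of the case $\alpha=1$.

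In the construction, the first signal assigns a random positive multiplier to each $s$, and the second experiment is a sharpened version of $\sigma$ slanted by these multipliers. Slanting introduces a state-dependent normalizing constant, and the likelihood of the first signal is chosen to cancel it in the receiver's belief. The multipliers are positive stable variables. The cancellation uses one of their moments, which is finite exactly when $\gamma_1>\gamma_2$. The implication $4\Rightarrow1$ follows from Theorem 2 below.

Let $\operatorname{CAV}$ denote concavification.

**Corollary 1.** *Let $\alpha\ge1$ and $n\ge2$. In every environment, $V^n=[\operatorname{CAV}(g)](p)$, where*

$$g(q):=\big[\operatorname{CAV}\big(\hat v(\cdot,\Phi(q,\cdot))\big)\big](q),\qquad\Phi(q,r):=\big[p^{\alpha^n-\beta_1}q^{\beta_1-\beta}r^\beta\big].$$

*Here $r$ ranges over beliefs supported within the support of $q$, and $\Phi(q,r)$ vanishes where $r$ does.*

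The horizon enters only through the exponents. Under base-rate neglect, by contrast, every step can be essential.

**Theorem 2.** *Let $\alpha<1$, $k\in\{1,\dots,n\}$, and $\varepsilon>0$. For a sufficiently large finite state space, there is an environment with a uniform prior and state-independent sender payoffs in $[0,1]$ such that*

$$V^n_{\{k\}}=1\qquad\text{and}\qquad V^n_{\{1,\dots,n\}\setminus\{k\}}<\varepsilon.$$

In the proof, a state is a set of items. The sender is paid for inducing one of the beliefs that arise when a random item of the true set is announced at step $k$. The states with one item limit what earlier steps can contribute to these beliefs, and the state with all items limits what later steps can contribute.

### 4.1 The Number of Induced Actions

We now fix the state space. In static persuasion, $m$ actions always suffice. The next theorem gives the corresponding sharp bound for $n$ steps.

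**Theorem 3.** *Fix $n\ge2$, a state space with $m\ge2$ elements, and a full-support prior. Let*

$$\kappa:=\begin{cases}m&\text{if }\alpha=1,\\ m^2&\text{if }\alpha>1,\\ m^n&\text{if }\alpha<1.\end{cases}$$

1. *In every environment, $V^n$ is the supremum of the sender's payoff over strategies that induce at most $\kappa$ actions.*
2. *In some environment, with possibly state-dependent sender payoffs, optimal strategies exist and each induces at least $\kappa$ actions. If $\alpha<1$, each also runs an informative experiment after every nonterminal history of positive probability.*

*Proof Sketch.* Part 1 follows from Theorem 1 and the fact that $m$ signals per experiment suffice. For part 2, we construct an outcome with $\kappa$ beliefs that is not a mixture of outcomes with fewer, and then separate. When $\alpha<1$, the construction uses experiments whose log-likelihood ratios have widely different scales. Because the weights increase, any strategy with the same outcome must deliver nearly the same evidence at the same steps.

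## 5 Discussion

### 5.1 Long Horizons under Base-Rate Neglect

The environments in Theorems 2 and 3 depend on $n$. In a fixed environment with continuous indirect utility, the value of the intermediate steps vanishes as the horizon grows.

**Proposition 2.** *Let $\alpha<1$, and suppose that $f_\theta(x):=v(\hat a(x),\theta)$ is continuous for each $\theta$. As $n\to\infty$, both $V^n$ and $V^n_{\{1,n\}}$ converge to*

$$\sum_\theta p(\theta)\,\sup_\sigma\sum_{s:\,\sigma_\theta(s)>0}\sigma_\theta(s)\,f_\theta\big([\sigma(s)^\beta]\big).$$

The sender nearly learns the state at the first step, waits until the receiver has forgotten it, and tailors the last experiment to it.

### 5.2 Scope of the Results

The proofs of Theorems 1–3 use only representation (1) and the ordering of the weights. They therefore apply to any strictly decreasing positive weights in place of $\alpha>1$, and to any strictly increasing positive weights in place of $\alpha<1$. We have not determined the largest loss from omitting a step when the number of states is fixed. Nor do we know whether the bounds of Theorem 3 remain sharp with state-independent sender payoffs.

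## Appendix A: Proofs and Lemmas

### A.1 Preliminary Results

Call a strategy **simple** if the likelihood vectors of each of its experiments are linearly independent. A simple strategy has at most $m$ signals per experiment, and one signal at a silent step. Let $\mathcal K_J\subseteq\mathcal O^n_J$ be the set of outcomes of strategies that are silent outside $J$ and have at most $m$ signals per experiment. We write $\mathcal K$ when $J$ contains every step.

**Lemma 2.** *(a) The outcome of any strategy is a convex combination, with positive coefficients, of outcomes of simple strategies, called its components. Each component is obtained by deleting signals and rescaling likelihood vectors. Every history of positive probability survives in some component. (b) $\mathcal K_J$ is compact under weak convergence.*

**Proof.** (a) Delete all signals with zero likelihood vector. For each experiment $\sigma$ of the strategy, the polytope $\{c\ge0:\sum_sc_s\sigma(s)=\mathbf 1\}$ contains $(1,\dots,1)$. At each vertex, the vectors $\sigma(s)$ with $c_s>0$ are linearly independent. Independently across histories, draw a random vertex with mean $(1,\dots,1)$, and replace $\sigma(s)$ by $c_s\sigma(s)$. By (1), surviving histories keep their final beliefs. By independence, each history keeps its probability in every state on average.

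(b) These strategies form a compact subset of a Euclidean space. For continuous $f$, each term $P_\theta(h)f(x(h))$ is continuous in the strategy, because $f$ is bounded and $x(h)$ is continuous wherever $P_\theta(h)>0$. ∎

**Lemma 3.** *Let $\kappa\ge2$. Suppose that $\pi^*\in\mathcal O^n$ is not a finite convex combination of elements of $\mathcal O^n$ whose supports have fewer than $\kappa$ points. Then, in some reporting environment, optimal strategies exist and each induces at least $\kappa$ actions.*

**Proof.** Let $\mathcal K'$ consist of the elements of $\mathcal K$ with fewer than $\kappa$ support points. This condition is preserved under weak limits, so $\mathcal K'$ is compact.

Suppose that $\pi^*$ lies in the closed convex hull of $\mathcal K'$. Then it is the barycenter of a probability measure on $\mathcal K'$. That measure is concentrated on outcomes supported within the finite support of $\pi^*$. These lie in a finite-dimensional space, so $\pi^*$ is a finite convex combination of them, a contradiction.

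By separation, there are continuous functions $f_\theta$ such that $\sum_\theta\int f_\theta\,d\pi_\theta$ is larger at $\pi^*$ than its maximum on $\mathcal K'$. Set $v(x,\theta):=f_\theta(x)/p(\theta)$. An optimal strategy exists by Lemma 2. A strategy inducing fewer than $\kappa$ actions has all its component outcomes in $\mathcal K'$, so it is not optimal. ∎

**Lemma 4.** *For every strategy and all states $\theta,\theta'$,*

$$\mathbb E_\theta\prod_{k=1}^n\big(\ell_k(\theta')/\ell_k(\theta)\big)^{\beta_k/\beta^*}\le1.$$

**Proof.** Given the past, $\ell_k(\theta')/\ell_k(\theta)$ has mean at most $1$ in state $\theta$. By Jensen's inequality, so does its power $\beta_k/\beta^*\le1$. Condition successively. ∎

A **nested norm** $\Psi$ acts on nonnegative vectors indexed by the leaves of a finite rooted tree. Each internal node takes the value $(\sum_s y_s^r)^{1/r}$, where the $y_s$ are the values of its children and $r\ge1$ is the node's exponent. The value at the root is $\Psi$. It is monotone, positively homogeneous, and subadditive. We use the following standard inequalities.

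**Lemma 5.** *If all exponents of $\Psi$ lie in $[\underline r,\bar r]$, then for nonnegative vectors $y^i$,*

$$\Psi\Big(\big(\textstyle\sum_i(y^i)^{\underline r}\big)^{1/\underline r}\Big)^{\underline r}\le\sum_i\Psi(y^i)^{\underline r},\qquad\Psi\Big(\big(\sum_i(y^i)^{\bar r}\big)^{1/\bar r}\Big)^{\bar r}\ge\sum_i\Psi(y^i)^{\bar r}.$$

**Proof.** The map $y\mapsto\Psi(y^{1/t})^t$ is the same nested expression with every exponent divided by $t$. For $t=\underline r$, every aggregation is monotone and subadditive. For $t=\bar r$, every aggregation is monotone and superadditive. Both properties are preserved under nesting. ∎

### A.2 Proof of Proposition 1

Let $t:=(p/(1-p))^{\alpha^n/\beta^*}<1$. By (1), conviction in state $0$ requires $\prod_k(\ell_k(1)/\ell_k(0))^{\beta_k/\beta^*}\ge1/t$. By Lemma 4 and Markov's inequality, this has probability at most $t$. Hence $V^n\le p+(1-p)t$.

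For the converse, use only a step of weight $\beta^*$, with a signal that has probability $1$ in state $1$ and $t$ in state $0$. This signal leads to final belief $1/2$. ∎

### A.3 Proof of Lemma 1

Let $\rho:=\gamma_3/\gamma_2$ and $\eta:=\gamma_3/\gamma_1$, so that $0<\eta<\rho<1$. There is a strictly positive random variable with Laplace transform $\lambda\mapsto e^{-\lambda^\rho}$ (Feller, 1971, Section XIII.6). Let $\xi=(\xi_s)_{s\in S}$ consist of independent copies of it, and define

$$W_{\theta s}(\xi):=\xi_s\,\sigma_\theta(s)^{1/\rho},\qquad Z_\theta(\xi):=\sum_sW_{\theta s}(\xi)>0.$$

Then $\mathbb E e^{-\lambda W_{\theta s}}=e^{-\sigma_\theta(s)\lambda^\rho}$. Differentiating in $\lambda>0$, and using independence and $\sum_s\sigma_\theta(s)=1$, we get

$$\mathbb E\big[W_{\theta s}e^{-\lambda Z_\theta}\big]=\sigma_\theta(s)\,\rho\lambda^{\rho-1}e^{-\lambda^\rho}.$$

Since $\Gamma(1-\eta)z^{\eta-1}=\int_0^\infty\lambda^{-\eta}e^{-\lambda z}\,d\lambda$ for $z>0$, Tonelli's theorem gives

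$$\mathbb E\big[W_{\theta s}Z_\theta^{\eta-1}\big]=M\sigma_\theta(s),\qquad M:=\frac{\Gamma(1-\eta/\rho)}{\Gamma(1-\eta)}\in(0,\infty).$$

The constant $M$ depends on neither $\theta$ nor $s$.

The mean of an integrable random vector in $\mathbb R^{\Theta\times S}$ lies in the convex hull of its range. Hence there are finitely many strictly positive vectors $(\xi^t)_{t\in T}$ and coefficients $\mu_t>0$ such that

$$\sum_t\mu_tW_{\theta s}(\xi^t)Z_\theta(\xi^t)^{\eta-1}=M\sigma_\theta(s)\quad\text{for all }\theta,s.\tag{2}$$

Set

$$\sigma'_\theta(t):=\frac{\mu_tZ_\theta(\xi^t)^\eta}{M},\qquad\sigma''_{t,\theta}(s):=\frac{W_{\theta s}(\xi^t)}{Z_\theta(\xi^t)}.$$

Each $\sigma''_t$ is an experiment. Equation (2) is the first identity of the lemma, and summing it over $s$ shows that $\sigma'$ is an experiment. Finally, $\eta\gamma_1=\gamma_3$ and $\gamma_3/\rho=\gamma_2$, so

$$\sigma'_\theta(t)^{\gamma_1}\sigma''_{t,\theta}(s)^{\gamma_3}=(\mu_t/M)^{\gamma_1}(\xi^t_s)^{\gamma_3}\,\sigma_\theta(s)^{\gamma_2}.\qquad∎$$

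### A.4 Proof of Theorem 1 and Corollary 1

**$1\Rightarrow2$.** Let $\mathcal O(\gamma_1,\dots,\gamma_r)$ be the set of outcomes of $r$-step strategies when the final belief is $[p^{\alpha^n}\prod_j\ell_j^{\gamma_j}]$. Two operations preserve the outcome of a strategy.

*Merging.* Two consecutive steps of equal weight can be replaced by one step of that weight. Its signal is the pair of signals, and its likelihood vector is the product of the two vectors.

*Splitting.* If $\gamma_1>\gamma_2>\gamma_3$, a step of weight $\gamma_2$ can be replaced by two steps of weights $\gamma_1$ and $\gamma_3$. Apply Lemma 1 after each history, and let the continuation after $(t,s)$ be the original continuation after $s$. The first identity preserves the distribution of the original signals in each state. The second preserves the final belief attached to them.

If $\alpha=1$, merging all steps gives $\mathcal O^n=\mathcal O^n_{\{1\}}$. If $\alpha>1$, then for $k=2,\dots,n-1$, splitting and merging give

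$$\begin{aligned}\mathcal O(\beta_1,\beta_k,\beta_{k+1},\dots,\beta_n)&\subseteq\mathcal O(\beta_1,\beta_1,\beta_{k+1},\beta_{k+1},\dots,\beta_n)\\&\subseteq\mathcal O(\beta_1,\beta_{k+1},\dots,\beta_n).\end{aligned}$$

Thus $\mathcal O^n\subseteq\mathcal O(\beta_1,\beta_n)\subseteq\mathcal O^n_{\{1,n\}}\subseteq\mathcal O^n$.

**$2\Rightarrow3\Rightarrow4$.** Payoffs depend only on outcomes, and we may take $c=1$.

**$4\Rightarrow1$.** If $\alpha<1$, Theorem 2 with $k=2$ and $\varepsilon=c$ gives an environment with $V^n_{\{1,n\}}<c=cV^n$.

For Corollary 1, let $q$ and $r$ be the sender's posteriors after steps $1$ and $n$ of a strategy that is silent in between. Then $\ell_1\propto q/p$, and $\ell_n\propto r/q$ on the support of $q$. By (1), the final belief is $\Phi(q,r)$. At each of the two steps, the feasible distributions of posteriors are exactly the finitely supported Bayes-plausible ones. Optimizing first over $r$ and then over $q$ gives the formula. ∎

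### A.5 Proof of Theorem 2

**Construction.** Let $w_j:=\alpha^{n+1-j}$ for $j=0,\dots,n+1$. Then $0<w_0<\dots<w_{n+1}=1$, and $\beta_j=(\beta/\alpha)w_j$ for $1\le j\le n$. Fix $\nu\in(w_k,w_{k+1})$ and put $\eta:=1-\nu/w_{k+1}>0$. Choose an integer $R$, and then an integer $d>R$, such that

$$R\eta w_0>w_k,\qquad R\,d^{\,w_{k-1}-w_k}<\varepsilon/2.$$

For large $N$, let $I:=\{1,\dots,N\}$. Let $\Theta$ consist of the subsets of $I$ of size $1$, $d$, or $N$, with the uniform prior. Consider the experiment with signals $i\in I$ given by $\sigma^*_\theta(i):=\mathbb 1\{i\in\theta\}/|\theta|$. Running it at step $k$, and remaining silent otherwise, always produces a belief in

$$Y:=\big\{[\sigma^*(i)^{\beta_k}]:i\in I\big\}.$$

We show that, for large $N$, every strategy silent at step $k$ reaches $Y$ with probability at most $3\varepsilon/4$. By Lemma 2 we may take the strategy to be simple, so step $k$ has a single signal.

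**Step 1: a bound on the probability of success.** For a history $h$ of length $j$, let

$$X_h(\theta):=|\theta|^{w_k}\prod_{t\le j}\ell_t(\theta)^{w_t}.$$

Call a terminal history *successful* if it has positive probability and $x(h)\in Y$. By (1), a successful history satisfies $X_h(\theta)=c_h\mathbb 1\{i_h\in\theta\}$ for some $c_h>0$ and $i_h\in I$.

Set $F_h:=X_h$ at successful histories and $F_h:=0$ at the other terminal histories. For $h$ of length $j-1$, define recursively

$$F_h:=\Big(\sum_sF_{hs}^{1/w_j}\Big)^{w_j}.$$

Let $g_h(\theta)$ be the probability of success when the continuation strategy from $h$ is run in state $\theta$. Then $g_hX_h\le F_h\le X_h$ by backward induction. Indeed, if $\sigma$ is the experiment after $h$, then $X_{hs}^{1/w_j}=X_h^{1/w_j}\sigma(s)$. This gives the upper bound, and Jensen's inequality gives

$$F_h\ge X_h\Big(\sum_s\sigma(s)\,g_{hs}^{1/w_j}\Big)^{w_j}\ge X_hg_h.$$

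Writing $F$ and $g$ for the values at the empty history, we obtain

$$g(\theta)\,|\theta|^{w_k}\le F(\theta)\le|\theta|^{w_k}.\tag{3}$$

**Step 2: the steps after $k$.** Fix $h$ of length $k$. Then $F_h(\theta)$ is a nested norm, with exponents at most $1/w_{k+1}$, of the vector of terminal values below $h$. The vectors for different singletons have disjoint supports, and the vector for $\theta$ is their sum over $i\in\theta$. Monotonicity, subadditivity, and Lemma 5 give

$$F_h(\theta)\le F_h(I),\qquad F_h(\theta)\le\sum_{i\in\theta}F_h(\{i\}),\qquad\sum_{i\in I}F_h(\{i\})^{1/w_{k+1}}\le F_h(I)^{1/w_{k+1}}.$$

Call $i$ *heavy* for $h$ if $F_h(\{i\})>N^{-\nu}F_h(I)$. By the last inequality, at most $N^{1-\eta}$ items are heavy.

Draw $\theta$ uniformly among the sets of size $d$, and let $E_h$ be the event that it contains at least $R$ heavy items. A union bound gives $\Pr(E_h)\le d^RN^{-\eta R}$. The first two inequalities give

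$$F_h(\theta)\le R\max_{i\in\theta}F_h(\{i\})+dN^{-\nu}F_h(I)+\mathbb 1_{E_h}F_h(I).\tag{4}$$

**Step 3: the steps before $k$.** We have $F(\theta)=\Psi\big((F_h(\theta))_h\big)$, where $h$ ranges over histories of length $k$ and $\Psi$ is a nested norm. Step $k$ has one signal, so its aggregation is the identity. The exponents of $\Psi$ can therefore be taken in $[1/w_{k-1},1/w_0]$.

Apply $\Psi$ to the three terms of (4). By (3) and the first inequality of Lemma 5,

$$\Psi\Big(\big(\max_{i\in\theta}F_h(\{i\})\big)_h\Big)\le\Big(\sum_{i\in\theta}F(\{i\})^{1/w_{k-1}}\Big)^{w_{k-1}}\le d^{\,w_{k-1}}.$$

By (3), the second term contributes at most $dN^{w_k-\nu}$. By Jensen's inequality and the second inequality of Lemma 5,

$$\begin{aligned}\mathbb E\,\Psi\big((\mathbb 1_{E_h}F_h(I))_h\big)&\le\Big(\mathbb E\,\Psi\big((\mathbb 1_{E_h}F_h(I))_h\big)^{1/w_0}\Big)^{w_0}\\&\le\Psi\big((\Pr(E_h)^{w_0}F_h(I))_h\big)\le d^{Rw_0}N^{w_k-R\eta w_0}.\end{aligned}$$

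The last two bounds tend to $0$ as $N\to\infty$. Hence (3) gives $\mathbb E\,g(\theta)\le R\,d^{\,w_{k-1}-w_k}+o(1)$, uniformly over strategies. Since $d\ge2$, the states of size $1$ or $N$ have vanishing total prior probability. This proves the bound $3\varepsilon/4$ for large $N$.

**Step 4: payoffs.** Fix such an $N$, and let $J:=\{1,\dots,n\}\setminus\{k\}$. Consider the reporting environments with sender payoffs $v_t(x):=\max\{0,1-t\operatorname{dist}(x,Y)\}$ for $t=1,2,\dots$. In each of them, $V^n_{\{k\}}=1$.

The sets of outcomes in $\mathcal K_J$ with payoff at least $\varepsilon$ under $v_t$ are compact and nested. Their intersection is empty, because $v_t\downarrow\mathbb 1_Y$. One of them is therefore empty, and for that $t$ Lemma 2 gives $V^n_J<\varepsilon$. ∎

### A.6 Proof of Theorem 3

**Part 1.** A simple strategy that is silent outside $J$ has at most $m^{|J|}$ terminal histories. By Section A.4, we may take $J=\{1\}$ if $\alpha=1$ and $J=\{1,n\}$ if $\alpha>1$. If $\alpha<1$, take all steps. The claim follows from Lemma 2(a).

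**Part 2.** We exhibit an outcome $\pi^*$ as in Lemma 3. If $\alpha=1$, take full revelation. Each $\pi^*_\theta$ is then a point mass, so $\pi^*$ has no nontrivial decomposition, and its support has $m$ points.

For the other cases, let $J:=\{1,n\}$ if $\alpha>1$ and $J:=\{1,\dots,n\}$ if $\alpha<1$. Write $\Theta=\{0,\dots,m-1\}$. For a large parameter $L$, put $L_k:=L^{n+1-k}$. Define an experiment $\tau^k$ with signal set $\Theta$ by $\tau^k_0(s):=1/m$ and, for $\theta\ne0$,

$$\tau^k_\theta(s):=e^{-(s+1)L_k}\quad(s\ne\theta),\qquad\tau^k_\theta(\theta):=1-\sum_{s\ne\theta}\tau^k_\theta(s).$$

Its likelihood vectors are linearly independent for large $L$, because their limits are. Let $\pi^*$ be the outcome of running $\tau^k$ at each $k\in J$ and remaining silent otherwise.

Given $\theta\ne0$, write $z_k(s):=\log(m\tau^k_\theta(s))$, suppressing $\theta$. Then $z_k(\theta)\to\log m$ as $L\to\infty$, and for large $L$,

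$$|z_k(s)|\le mL_k,\qquad|z_k(s)-z_k(s')|\ge L_k/2\quad(s\ne s').\tag{5}$$

By (1) and (5), for large $L$ the signal strings $b\in\Theta^J$ lead to $\kappa$ distinct full-support beliefs $y_b$.

Take any finite decomposition $\pi^*=\sum_\omega\lambda_\omega\pi^\omega$ with $\lambda_\omega>0$ and $\pi^\omega\in\mathcal O^n$. By Section A.4, each $\pi^\omega$ comes from a strategy that is silent outside $J$. Draw $\omega$ and then run its strategy. Let $\mathbb P$ and $\mathbb E$ refer to state $0$, and let $\mathcal F_k$ be generated by $\omega$ and the first $k$ signals. Define the random string $b$ by letting the final belief be $y_b$.

All $y_b$ have full support. By (1), a history that is possible in one state is therefore possible in all states. For $\theta\ne0$ and $k\in J$, define

$$Z_k:=\log\big(\ell_k(\theta)/\ell_k(0)\big),\qquad e_k:=Z_k-z_k(b_k).$$

The string $b$ is uniform under $\mathbb P$, and

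$$\mathbb E[\exp Z_k\mid\mathcal F_{k-1}]=1,\qquad\sum_{k\in J}\beta_ke_k=0,\qquad\mathbb E\Big[\exp\sum_{k\in J}e_k\,\Big|\,b\Big]=1.\tag{6}$$

The second identity follows from (1), because the final belief is $y_b$. The third holds because $\exp\sum_kZ_k$ is the likelihood ratio of the history, and $y_b$ has the same probabilities in states $\theta$ and $0$ as under $\pi^*$.

#### The case $\alpha>1$

By (6), $e_1+e_n=\zeta e_n$, where $\zeta:=1-\beta_n/\beta_1\in(0,1)$, and so $\mathbb E[(\exp e_n)^\zeta\mid b]=1$. By Jensen's inequality, $\mathbb E[\exp e_n\mid b]\ge1$, with equality only if $e_n=0$ almost surely given $b$. On the other hand,

$$1=\mathbb E[\exp Z_n]=\sum_{c\in\Theta^J}\frac{\tau^n_\theta(c_n)}m\,\mathbb E[\exp e_n\mid b=c].$$

The coefficients are positive and sum to $1$. Hence $e_1=e_n=0$ almost surely, for every $\theta\ne0$.

Thus every likelihood vector used at step $k\in J$ is a multiple of some $\tau^k(s)$. The likelihood vectors of an experiment sum to $\mathbf 1=\sum_s\tau^k(s)$, so by linear independence every $s$ occurs in each such experiment. Each $\pi^\omega$ therefore has all $m^2$ beliefs in its support, and Lemma 3 applies.

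#### The case $\alpha<1$

Suppose that, along a sequence $L\to\infty$, there are decompositions in which every $\pi^\omega$ omits some $y_b$. We derive a contradiction. Limits are taken along this sequence, and $\theta\ne0$ is fixed until Step 4.

**Step 1: a coarse bound.** Let $\Omega$ be the event that $Z_k\le\sqrt L$ for all $k$ and $\sum_ke_k\le\sqrt L$. By (6) and Markov's inequality, $\mathbb P(\Omega)\to1$. There is a constant $C$, depending only on the weights, such that on $\Omega$ and for every $k$,

$$\max_{j\ge k}|e_j|\le CB_k,\qquad B_k:=\sqrt L+\max_{i<k}|e_i|+\max_{j>k}|z_j(b_j)|,\tag{7}$$

where empty maxima are $0$. To see this, note that $e_j\le B_k$ for $j>k$, while (6) gives

$$\sum_{j>k}(\beta_j-\beta_k)e_j=-\beta_k\sum_{j=1}^ne_j+\sum_{i<k}(\beta_k-\beta_i)e_i\ge-n\beta_kB_k.$$

The coefficients on the left are positive, so each $e_j$ with $j>k$ is also bounded below by a constant multiple of $-B_k$. The second identity in (6) then bounds $|e_k|$.

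**Step 2: the signals determine $b$.** For $c\in\Theta^j$ and $r>0$, define

$$G(c,r):=\{|Z_i-z_i(c_i)|\le r\text{ for all }i\le j\}\in\mathcal F_j.$$

For large $L$, the string $b$ begins with $c$ on $\Omega\cap G(c,L^{3/4})$. Otherwise, let $k\le j$ be the first index with $b_k\ne c_k$. Then (5) gives $|e_k|\ge L_k/2-L^{3/4}$, whereas (7) gives $|e_k|\le C(\sqrt L+L^{3/4}+mL_k/L)$. These are incompatible for large $L$, since $L_k\ge L$. In particular,

$$\mathbb P\big(G(c,L^{3/4})\big)\le m^{-j}+o(1).\tag{8}$$

**Step 3: each $e_k$ tends to $0$ in probability.** We use induction on $k$. Given the claim for all $i<k$, choose $\delta=\delta(L)\to0$ such that $\mathbb P(\max_{i<k}|e_i|\le\delta)\to1$. Fix $c\in\Theta^k$, extend it to $\bar c:=(c,\theta,\dots,\theta)\in\Theta^n$, and let

$$H:=\Omega\cap\{b=\bar c\}\cap\{\max_{i<k}|e_i|\le\delta\}.$$

Then $\mathbb P(H)\to m^{-n}$. Since $z_j(\theta)$ is bounded, (7) shows that $|e_j|\le L^{3/4}$ for all $j$ on $H$, once $L$ is large.

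Put $W_j:=\exp(e_{j+1}+\dots+e_n)$ for $0\le j\le n$, so that $W_n=1$. We claim that

$$\mathbb E[W_j\mathbb 1_H]\le m^{-n}+o(1).\tag{9}$$

For $j<k$, we have $W_j\le\exp(n\delta)W_0$ on $H$, and $\mathbb E[W_0\mathbb 1_{\{b=\bar c\}}]=m^{-n}$ by (6). For $j\ge k$, we have

$$W_j=(m^{j-n}+o(1))\exp(Z_{j+1}+\dots+Z_n)\quad\text{on }H,$$

and $H\subseteq G((\bar c_1,\dots,\bar c_j),L^{3/4})$. The exponential has conditional mean $1$ given $\mathcal F_j$, so (8) yields (9).

With $\beta_0:=0$, the second identity in (6) reads $\sum_{j=0}^{n-1}(\beta_{j+1}-\beta_j)\log W_j=0$. Combining it with (9) and $\mathbb P(H)\to m^{-n}$ gives

$$\sum_{j=0}^{n-1}(\beta_{j+1}-\beta_j)\,\mathbb E\big[(W_j-1-\log W_j)\mathbb 1_H\big]\le o(1).$$

All coefficients are positive. The function $w-1-\log w$ is nonnegative, and it is bounded away from $0$ outside each neighborhood of $1$. Hence, conditional on $H$, every $W_j\to1$ and every $e_j\to0$ in probability.

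For any fixed $r>0$, it follows that

$$\begin{aligned}\mathbb P(G(c,r))&=\mathbb E\big[\mathbb 1_{G(c,r)}\exp(Z_{k+1}+\dots+Z_n)\big]\\&\ge(m^{n-k}-o(1))\,\mathbb E\big[W_k\mathbb 1_{G(c,r)\cap H}\big]\ge m^{-k}-o(1).\end{aligned}$$

By (5), the $m^k$ events $G(c,r)$ with $c\in\Theta^k$ are disjoint for large $L$. Their union therefore has probability tending to $1$. On $\Omega\cap G(c,r)$, Step 2 gives $b_k=c_k$, and so $|e_k|\le r$. This completes the induction.

**Step 4: conditioning on $\omega$.** Let $\hat b_k$ be the least $s$ minimizing $|Z_k-z_k(s)|$, computed for $\theta=1$. It is $\mathcal F_k$-measurable, and $\mathbb P(\hat b=b)\to1$ by Step 3 and (5). Put $\varphi_k(s):=\mathbb P(\hat b_k=s\mid\mathcal F_{k-1})$.

Take any $\theta\ne0$ and $r>0$. By Step 3 for this $\theta$, outside an event of vanishing probability, $\hat b_k=\theta$ implies $Z_k\ge\log m-r$. By (6) and Markov's inequality, the latter event has conditional probability at most $e^r/m$ given $\mathcal F_{k-1}$. Since $r$ is arbitrary, $\mathbb E(\varphi_k(\theta)-1/m)^+\to0$. Also $\mathbb E\varphi_k(\theta)\to1/m$, so $\varphi_k(\theta)\to1/m$ in $L^1$. The same then holds for $\varphi_k(0)$, because the probabilities sum to $1$.

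Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_0$, we obtain $\mathbb P(b=c\mid\omega)\to m^{-n}$ in $L^1$ for every $c\in\Theta^n$. But every $\pi^\omega$ omits some belief, so

$$\sum_{c\in\Theta^n}\big|\mathbb P(b=c\mid\omega)-m^{-n}\big|\ge m^{-n}\quad\text{for every }\omega.$$

This is a contradiction. Hence Lemma 3 applies, with $\kappa=m^n$, for large $L$.

Finally, take an optimal strategy in the resulting environment. Each of its components is optimal and so induces $m^n$ actions. Being simple, a component must then have $m$ linearly independent likelihood vectors after each of its nonterminal histories. Every positive-probability history of the original strategy survives in some component, so the experiment following it is informative. ∎

### A.7 Proof of Proposition 2

Let $U_\theta$ denote the supremum in the statement. Fix a strategy and a state $\theta$. For each terminal history with $P_\theta(h)>0$, define

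$$\sigma_{\theta'}(h):=P_\theta(h)\prod_k\big(\ell_k(\theta')/\ell_k(\theta)\big)^{\beta_k/\beta}.$$

Here $\beta^*=\beta$, so Lemma 4 gives $\sum_h\sigma_{\theta'}(h)\le1$, with equality for $\theta'=\theta$. Adding one signal, which has probability zero in state $\theta$, makes $\sigma$ an experiment.

By (1), $x(h)=[p^{\alpha^n}\sigma(h)^\beta]$. Moreover, $[p^{\alpha^n}y]\to y$ uniformly over $y\in\Delta(\Theta)$. The payoff in state $\theta$ is therefore at most $U_\theta+o(1)$, uniformly over strategies. This gives $\limsup_nV^n\le\sum_\theta p(\theta)U_\theta$.

For the converse, fix $\varepsilon\in(0,1)$. At step $1$, announce the true state with probability $1-\varepsilon$ and a uniformly drawn state otherwise. Remain silent until step $n$. If $\theta$ was announced, then run an experiment $\sigma$ that attains $U_\theta$ to within $\varepsilon$.

The first likelihood vector is strictly positive, and $\beta_1\to0$. The final belief after signal $s$ therefore converges to $[\sigma(s)^\beta]$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\liminf_nV^n_{\{1,n\}}\ge\sum_\theta p(\theta)U_\theta$. ∎
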